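# BATCH DIVERSITY WITHOUT A POOL AND WITHOUT HARM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Selecting a diverse batch from a large pool of language model responses discards most of the generated tokens, and it can lower pass@$B$ even at zero distortion. We show that a value head can remove both costs. We call a batch harmless if its pass@$B$ is at least that of independent sampling for every verifier. We introduce Relay, a decoder that generates exactly $B$ responses and returns all of them. For every value head, however inaccurate, each response has exactly the model distribution and the batch is harmless. For bounded heads of dimension $o(B/\log B)$, Relay removes all variance of the batch feature mean except the error of the head, up to a vanishing term. The guarantee does not depend on response length or vocabulary size. We prove two converses. First, a semidefinite program determines the largest diversity gain of any harmless batch within a factor $4\pi$, for every model and feature map. Relay attains this value up to a polylogarithmic factor in the batch size and a vanishing additive term. Second, no zero-distortion method that evaluates the same number of responses has an asymptotically better worst-case dependence on the error of the head.

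## 1 INTRODUCTION

A batch of responses can be more diverse than an independent sample while each response keeps the model distribution. Anonymous (2027) defines measures of diversity and distortion and proposes Release, which selects such a batch from a larger pool. We ask whether this diversity can be had without discarding responses and without risk to the downstream task. We characterize how much diversity is free of risk, and we construct a decoder that obtains it with no pool.

Both costs are inherent in Release. At zero distortion, it needs at least $B/\epsilon$ responses to remove a $1-\epsilon$ fraction of the variance of the batch mean (Proposition 4.1). Its features are also only a proxy for the task. A batch with maximum diversity and zero distortion can have pass@$B$ equal to pass@1 (Example 2.3).

Several methods diversify language model outputs jointly. Arithmetic sampling (Vilnis et al., 2023) and QuasiMoTTo (Li et al., 2026) preserve marginals and discard nothing. They spread the batch over arithmetic codes and do not target a chosen feature map. PoolDPP uses semantic features, but it draws a pool and targets a different distribution (Prada-Corral et al., 2026). Controlled decoding uses a value head to change the output distribution (Mudgal et al., 2024).

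Other methods balance vectors in a given population. Examples are the cube method (Deville & Tillé, 2004), the self-balancing walk (Alweiss et al., 2021), and kernel thinning (Dwivedi & Mackey, 2024). Harshaw et al. (2024) trade balance against robustness to unobserved outcomes. Cytrynbaum (2026) studies designs that balance many more covariates than stratification can. These methods see each vector before deciding on it. A decoder must commit to each token before the feature vector of the response exists.

Our construction uses several earlier ideas. Liu et al. (2022) balance vectors with a walk that preserves a Gaussian distribution. Henderson & Glynn (2002) turn an approximate value function into an exactly centered martingale. Unbiased watermarks perturb token probabilities so that the perturbation averages to zero (Hu et al., 2024). Speculative sampling corrects one distribution to another by a maximal coupling (Leviathan et al., 2023). The inequality behind harmlessness is a case of Berger's power inequality for the numerical radius (Pearcy, 1966). Our variance estimate uses the resolvent method of Kipnis & Varadhan (1986).

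Our contributions are as follows. (i) We determine the largest diversity gain of a harmless batch within a universal constant. (ii) We propose Relay, prove that it is exact and harmless for every head, and bound its gain independently of length, vocabulary, and ambient dimension. A parallel version has the same output distribution and needs only $o(B)$ spare responses. (iii) We prove limits for selection from a pool, for inaccurate heads, and for stratified and negatively correlated batches.

## 2 A THEORY OF HARMLESS DIVERSITY

We first define harmless batches and list their consequences. We then characterize their largest diversity. Appendix A contains the proofs.

**Setting.** Fix a prompt and an integer $B\ge2$. Responses are strings of $T$ tokens from a finite vocabulary, padded after the end token. Let $P$ be the model distribution and $\mathcal Y$ its support. Write $Pf=\sum_yP(y)f(y)$. Let $\phi:\mathcal Y\to\mathbb R^d$ have mean $m_0$, covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and total variance $s_0^2=\sum_l\lambda_l>0$. The letters $c$ and $C$ denote positive universal constants, which may change between occurrences.

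For a batch $(Y_1,\dots,Y_B)\sim\Pi$ whose marginals average to $P$, define the *gain*

$$G(\Pi)=s_0^2-\frac1B\,\mathbb E\Big\|\sum_{j=1}^B(\phi(Y_j)-m_0)\Big\|^2 .$$

The diversity of Anonymous (2027) is then

$$\mathrm{Div}(\Pi)=\frac{\sum_{i<j}\mathbb E\|\phi(Y_i)-\phi(Y_j)\|^2}{s_0^2B(B-1)}=1+\frac{G(\Pi)}{(B-1)s_0^2}.$$

Thus $G/s_0^2$ is the fraction of the gap that the batch closes between independent sampling and the zero-distortion ceiling $B/(B-1)$.

A *verifier* is a function $v:\mathcal Y\to[0,1]$ that gives the probability of accepting a response. Its pass@$B$ is $1-\mathbb E\prod_j(1-v(Y_j))$.

**Definition 2.1.** A batch is *harmless* if its pass@$B$ is at least $1-(1-Pv)^B$ for every verifier $v$. By homogeneity, an equivalent condition is

$$\mathbb E\prod_{j=1}^Bg(Y_j)\le(Pg)^B\qquad\text{for every }g:\mathcal Y\to[0,\infty).\tag{1}$$

Sampling without replacement (Hoeffding, 1963) and stratified sampling are classical examples.

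**Proposition 2.2.** *Every harmless batch has the following properties.*

*(a) Its marginals average to $P$, so its distortion is zero.*

*(b) For every $f:\mathcal Y\to\mathbb R$, $\operatorname{Var}\sum_jf(Y_j)\le B\operatorname{Var}_Pf$.*

*(c) For every reward and every partition into classes, the expected best reward and the expected number of distinct classes are at least their values under independent sampling. The probability that all rewards are equal is at most its value under independent sampling.*

Zero distortion alone does not protect pass@$B$.

**Example 2.3.** Let $P$ be uniform on $\{1,\dots,m\}\times\{1,\dots,B\}$, and put $\phi(i,j)=e_i\otimes(e_j-B^{-1}\mathbf 1)$. The features of $B$ responses sum to zero exactly when the responses form one full row. Every zero-distortion diversity maximizer therefore returns a uniformly random row. If the first row contains the correct responses, its pass@$B$ is $1/m$. Independent sampling gives $1-(1-1/m)^B$, which is nearly $B$ times larger for large $m$.

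We next determine how much gain is compatible with (1). For $\kappa>0$, define

$$V(\kappa)=\max\Big\{\big\|P[(\phi-m_0)\psi^\top]\big\|_F^2\ :\ k\ge1,\ \psi:\mathcal Y\to\mathbb R^k,\ \max_y\|\psi(y)\|^2\le\kappa,\ P[\psi\psi^\top]\preceq I\Big\}.\tag{2}$$

This is a semidefinite program in the Gram matrix of $\psi$.

**Theorem 2.4.** *For every model, feature map, and batch size,*

$$\frac{V(B)}{4\pi}\ \le\ \max_{\Pi\text{ harmless}}G(\Pi)\ \le\ V(B-1)\ \le\ \sum_{l\le B-1}\lambda_l .\tag{3}$$

The upper bounds use only Proposition 2.2(a) and (b). Hence every zero-distortion batch whose gain exceeds the variance of the top $B-1$ principal components increases the variance of some batch average. It also lowers pass@$B$ for some verifier.

## 3 METHOD

We keep the notation of Section 2. We define Relay, bound its gain, and give a parallel implementation. Appendix B contains the proofs.

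### 3.1 RELAY

**The head.** A *head* is any function $h$ from prefixes to $\mathbb R^k$. Define

$$\Delta_t(y)=h(y_{\le t})-\sum_wP(w\mid y_{<t})\,h(y_{<t}w),\qquad\chi(y)=\sum_{t=1}^T\Delta_t(y).$$

The $\Delta_t$ are martingale differences under $P$, so $P\chi=0$ for every head. When $k=d$, the *error* of the head is $e=(P\|\phi-m_0-\chi\|^2)^{1/2}$. The *exact head* $h(y_{\le t})=\mathbb E[\phi(Y)\mid y_{\le t}]$ has $\chi=\phi-m_0$ and $e=0$.

**The tilt.** Fix $0<r<1$ and $0<b\le1/4$. Let $[x]$ denote $x$ clipped to $[-b,b]$. Relay carries a state $\theta\in\mathbb R^k$ from one response to the next. The state records the directions in which earlier responses have accumulated, and the next response is tilted away from them.

The linear tilt $1-r\langle\theta,\chi(y)\rangle$ can be negative. Clipping it would change its mean by an amount that the head does not reveal. We therefore clip and recenter one token at a time. Put

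$$S_t=r\Big\langle\theta,\sum_{i\le t}\Delta_i\Big\rangle,\qquad\nu=\min\{t:|S_t|>b\},\qquad U_t=[S_{t\wedge\nu}],$$

$$A_t=\sum_{i\le t}\mathbb E_P[U_i-U_{i-1}\mid y_{<i}],\qquad\sigma=\min\{t:|A_t|>b\},\qquad L_t=(U-A)_{t\wedge(\sigma-1)},$$

where $\min\varnothing=\infty$. The value $A_t$ is known before token $t$, so $\sigma-1$ is a stopping time. Hence $L_t$ is a martingale under $P$, with $L_0=0$ and $|L_t|\le2b$. Relay draws token $t$ with probability

$$P(y_t\mid y_{<t})\,\frac{1-L_t}{1-L_{t-1}}.\tag{4}$$

Write $L_y(\theta)$ for the final value $L_T$ on response $y$. The product of (4) over $t$ is $P(y)(1-L_y(\theta))$. The function $L_y$ is odd in $\theta$.

**The state update.** For densities $p$ and $q$, let $\mathrm{Fix}(x;p,q)$ return $x$ with probability $\min\{1,q(x)/p(x)\}$. Otherwise it *resamples*, returning an independent draw with density proportional to $(q-p)_+$. If $x\sim p$, the output has density $q$, and resampling has probability $\mathrm{TV}(p,q)$.

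Let $\gamma$ and $\gamma_1$ be the standard Gaussian densities on $\mathbb R^k$ and $\mathbb R$. For a response $y$, write $r\chi(y)=an$, where $a\ge0$ and $n$ is a unit vector. With $Z\sim\gamma_1$, put

$$F_y(\theta)=[a\langle\theta,n\rangle],\qquad\bar a=\mathbb E\big(Z\,[aZ]\big)=a\Pr(|aZ|\le b),$$

$$p_y(x)=\big(1-[a(x-2\bar a)]\big)\gamma_1(x-2\bar a),\qquad q_y(x)=\big(1+[ax]\big)\gamma_1(x).$$

Both $p_y$ and $q_y$ are probability densities with mean $\bar a$.

> **Algorithm 1** Relay: parameters $h,r,b$
>
> 1: Draw $\theta\sim\gamma$. Repeat lines 2–5 for $j=1,\dots,B$.
>
> 2: Generate $y$ token by token using (4), and output $Y_j=y$.
>
> 3: Set $\theta\leftarrow\mathrm{Fix}\big(\theta;(1-L_y)\gamma,(1-F_y)\gamma\big)$.
>
> 4: Put $z=\langle\theta,n\rangle$ and $z'=\mathrm{Fix}(z+2\bar a;p_y,q_y)$. Set $\theta\leftarrow\theta+(z'-z)n$.
>
> 5: Set $\theta\leftarrow\mathrm{Fix}\big(\theta;(1+F_y)\gamma,(1+L_y)\gamma\big)$.

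When no call resamples, lines 3–5 add $2\bar an$ to the state, which is close to $2r\chi(y)$. These lines make no model calls. They use only the next-token probabilities and head values already computed along $y$.

To resample, draw $x\sim q$ repeatedly and accept it with probability $(1-p(x)/q(x))_+$. Each call to Fix then uses at most one trial in expectation. Every $q$ above is a Gaussian density times one plus an odd function, so it can be sampled by randomly changing the sign of a Gaussian.

**Theorem 3.1.** *For every model, every head, and all parameters $r,b,B$, each response returned by Relay has distribution $P$, and the batch is harmless.*

### 3.2 DIVERSITY OF RELAY

The next theorem bounds the fluctuation of the batch in every direction that the head predicts. Rescaling the features and the head together does not change $\mathrm{Div}$, so we normalize $\chi$.

**Theorem 3.2.** *Suppose that $\|\chi(y)\|\le1$ for every $y$ and that*

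$$4r\sqrt{\log(B/r)}\le b\le1/4.\tag{5}$$

*Then the batch returned by Relay satisfies*

$$\frac1B\operatorname{Cov}\Big(\sum_{j=1}^B\chi(Y_j)\Big)\preceq C\Big(r\operatorname{Cov}_P(\chi)+\frac{I}{r^2B}\Big).\tag{6}$$

Under independent sampling, the left side of (6) equals $\operatorname{Cov}_P(\chi)$. The constant in (6) does not depend on $T$, the vocabulary, or $k$.

**Corollary 3.3.** *Assume (5), and let $G$ be the gain of Relay.*

*(a) Suppose that $k=d$, $\|\chi\|\le1$, and $\operatorname{Cov}_P(\chi)$ has eigenvalues $\mu_l$. Then*

$$\sqrt{s_0^2-G}\ \le\ e+\Big(\sum_l\min\Big\{\mu_l,\ Cr\mu_l+\frac{C}{r^2B}\Big\}\Big)^{1/2}.\tag{7}$$

*(b) For every model and feature map, there is a head for which*

$$G\ge V(r^3B)-C\sqrt r\,s_0^2.$$

Condition (5) allows $r=c/\sqrt{\log B}$. With this choice, (7) gives $\sqrt{s_0^2-G}\le e+o(1)$ whenever $d=o(B/\log B)$. Part (b) and Theorem 2.4 give

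$$V\Big(\frac{cB}{\log^{3/2}B}\Big)-\frac{Cs_0^2}{\log^{1/4}B}\ \le\ G\ \le\ \max_{\Pi\text{ harmless}}G(\Pi)\ \le\ V(B-1).$$

The maximum includes harmless batches selected from pools of any size.

### 3.3 PARALLEL RELAY

Algorithm 1 generates responses one after another. The same batch distribution can be obtained from ordinary independent responses generated in parallel.

> **Algorithm 2** Parallel Relay: parameters $h,r,b$
>
> 1: Mark each position $j\le B$ independently with probability $4b$.
>
> 2: Generate one independent response for each unmarked position and two for each marked position.
>
> 3: Run Algorithm 1 with line 2 replaced as follows. At an unmarked position, output its response. At a marked position with responses $y,y'$, output $y$ with probability $\frac12-\frac{L_y(\theta)-L_{y'}(\theta)}{8b}$, and otherwise output $y'$.

**Proposition 3.4.** *Algorithms 1 and 2 return batches with the same distribution. Algorithm 2 generates $(1+4b)B$ responses in expectation.*

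For example, take the exact head with $\|\phi-m_0\|\le1$. For large $B$, choose $r=B^{-1/3}$ and the smallest $b$ in (5). Then $s_0^2-G\le CdB^{-1/3}$, and Parallel Relay discards $O(B^{2/3}\sqrt{\log B})$ responses in expectation.

## 4 COMPARISON WITH OTHER METHODS

We compare Relay with selection from a pool, with other methods that use the same head, and with classical negatively dependent batches. Appendix C contains the proofs.

### 4.1 GENERATION COST OF RELEASE

At zero distortion, Release draws $N$ independent responses and, given the pool, includes each with probability $B/N$.

**Proposition 4.1.** *Every selection rule with this property satisfies $s_0^2-G\ge s_0^2B/N$. For every $0<\epsilon\le1$, it also satisfies*

$$G\le\sum_{l:\ \lambda_l>\epsilon^2s_0^2/N}\lambda_l+40\,\epsilon\,s_0^2.\tag{8}$$

For a fixed model and feature map, Release therefore needs $\Omega(B^{4/3})$ responses to match the example in Section 3.3. By (8), its gain comes essentially from directions with variance at least of order $s_0^2/N$. With the exact head, Relay removes almost all variance in each direction whose variance is at least $1/(r^3B)$.

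### 4.2 DEPENDENCE ON THE HEAD

The term $e$ in (7) cannot be improved asymptotically.

**Proposition 4.2.** *Fix a model and a head. Consider a method with unlimited access to both that adaptively evaluates $\phi$ on at most $N$ responses, including those it returns. Suppose that its marginals average to $P$ for every $\phi$. For every $e>0$, after appending a zero coordinate to the head, there is a feature map with head error at most $e$ for which*

$$s_0^2-G\ \ge\ e^2B\Big(\frac1N-\sum_yP(y)^2\Big).$$

The right side is $(1-o(1))e^2$ if $N=(1+o(1))B$ and two independent responses coincide with probability $o(1/B)$. The proposition does not assume harmlessness.

### 4.3 STRATIFIED AND NEGATIVELY CORRELATED BATCHES

A batch is *stratified* if it consists of independent draws from distributions $P_1,\dots,P_B$ with average $P$. Stratified arithmetic sampling is an example (Li et al., 2026). A batch is *negatively correlated* if the numbers of copies of any two distinct responses have nonpositive covariance. Strongly Rayleigh distributions, including determinantal processes with symmetric kernels, have this property (Borcea et al., 2009).

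**Proposition 4.3.** *Let $P$ be uniform on $\{-1,1\}^d$ and let $\phi(y)=y/\sqrt d$, so that $s_0=1$.*

*(a) Every mixture of stratified batches has $G\le2\log(B)/d$.*

*(b) Every harmless, negatively correlated batch has $G\le2\sqrt{B-1}/d$.*

*(c) Under (5), Relay with the exact head has $G\ge1-C\big(r+d/(r^2B)\big)$.*

When $\sqrt B\ll d\ll B/\log B$, the gains in (a) and (b) tend to zero. The gain of Relay with $r=c/\sqrt{\log B}$ tends to one.

## 5 CONCLUSION

We characterize within a universal constant the diversity gain that is available without lowering pass@$B$ for any verifier. Relay obtains this gain, up to the losses in Corollary 3.3, without discarding a token. Its exact marginals and its harmlessness hold for every head. The accuracy of the head affects only the size of the gain, and the dependence on this accuracy is asymptotically optimal in the worst case.

## 6 LIMITATIONS AND FUTURE WORK

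We report no experiments. Theorems 2.4 and 3.1 are informative at every batch size, but Theorem 3.2 is informative only for large $B$. We do not know whether its logarithmic loss or the resulting rate $B^{-1/3}$ is necessary.

The head must supply a value for every possible next token, and we do not count the cost of training or evaluating it. The head in Corollary 3.3(b) depends on a solution of (2).

The upper bounds in Theorem 2.4 concern exact harmlessness for randomized verifiers. They do not bound batches that are only approximately harmless. Relay also does not remove the bias of policy-gradient baselines computed from dependent groups (Li et al., 2026). A harmless decoder with these guarantees that is fully parallel and discards nothing remains open.

## A PROOFS FOR SECTION 2

*Proof of Proposition 2.2.* Apply (1) to $g=1+\epsilon f$, where $Pf=0$ and $\epsilon$ is small and of either sign. The first-order term gives $\sum_j\mathbb Ef(Y_j)=0$, which proves (a). The second-order term gives $\sum_{i<j}\mathbb Ef(Y_i)f(Y_j)\le0$, which proves (b).

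For (c), inequality (1) gives $\Pr(Y_1,\dots,Y_B\in E)\le P(E)^B$ for every set $E$. Apply this to sublevel sets of the reward, complements of classes, and level sets of the reward. □

The next lemma is used for both Theorem 2.4 and Theorem 3.1.

**Lemma A.1.** *Let $P$ have full support on a finite set $\Omega$. For $\omega\in\Omega$, let $L_\omega:\mathbb R^k\to[-1,1]$ be measurable and odd, with $\sum_\omega P(\omega)L_\omega(\theta)=0$ for every $\theta$. Let $\Gamma_\omega$ be a Markov kernel that carries $(1-L_\omega)\gamma$ to $(1+L_\omega)\gamma$. Draw $\theta_0\sim\gamma$. For $j\ge1$, draw $\omega_j$ with probabilities $P(\omega)(1-L_\omega(\theta_{j-1}))$, and draw $\theta_j\sim\Gamma_{\omega_j}(\theta_{j-1},\cdot)$.*

*(a) For every $j$, $\theta_j\sim\gamma$ and $\omega_j\sim P$. Given $\omega_j=\omega$, the states $\theta_{j-1}$ and $\theta_j$ have densities $(1-L_\omega)\gamma$ and $(1+L_\omega)\gamma$.*

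*(b) The batch $(\omega_1,\dots,\omega_B)$ satisfies (1).*

*(c) If $Pf=0$ and $\tau=\sum_\omega P(\omega)f(\omega)L_\omega$, then $\mathbb Ef(\omega_i)f(\omega_j)=-\mathbb E\,\tau(\theta_i)\tau(\theta_{j-1})$ for $i<j$.*

*Proof of Lemma A.1.* If $\theta_{j-1}\sim\gamma$, then $(\omega_j,\theta_{j-1})$ has density $P(\omega)(1-L_\omega)\gamma$. Hence $(\omega_j,\theta_j)$ has density $P(\omega)(1+L_\omega)\gamma$. Integrating over the state and summing over $\omega$ prove (a) by induction.

For (b), homogeneity and continuity allow us to assume $g>0$ and $Pg=1$. Put

$$L=\sum_\omega P(\omega)g(\omega)L_\omega,\qquad W(\theta,d\theta')=\sum_\omega P(\omega)g(\omega)(1-L_\omega(\theta))\,\Gamma_\omega(\theta,d\theta').$$

The values $L_\omega(\theta)$ have mean zero under $P$, and $gP$ has full support. Thus $|L|<1$. The kernel $W(\theta,\cdot)$ has total mass $1-L(\theta)$, and $W$ carries $\gamma$ to $(1+L)\gamma$. The left side of (1) is the total mass of the measure

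$$\Lambda=\gamma(\theta_0)\,d\theta_0\prod_{j=1}^BW(\theta_{j-1},d\theta_j).$$

Integrate in the order $\theta_B,\dots,\theta_0$, and then in the opposite order. The two calculations give, respectively,

$$\int\prod_{j=1}^{B-1}\frac{1}{1-L(\theta_j)}\,d\Lambda=1,\qquad\int\prod_{j=1}^{B-1}\frac{1}{1+L(\theta_j)}\,d\Lambda=1.$$

By the Cauchy–Schwarz inequality,

$$\int d\Lambda\le\int\prod_{j=1}^{B-1}\big(1-L(\theta_j)^2\big)^{-1/2}\,d\Lambda\le1.$$

For (c), the conditional mean of $f(\omega_j)$ given the past is $-\tau(\theta_{j-1})$. By (a), $\mathbb E[f(\omega_i)\mid\theta_i]=\tau(\theta_i)$. Given $\theta_i$, the later states are independent of $\omega_i$. □

*Proof of Theorem 2.4.* We first prove the upper bounds. Uniformly permute a harmless batch, which changes neither (1) nor the gain. Let $\Pi_2$ be the distribution of $(Y_1,Y_2)$, and define

$$K(x,y)=(B-1)\Big(1-\frac{\Pi_2(x,y)}{P(x)P(y)}\Big).\tag{9}$$

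Regard $K$ as a symmetric integral operator on $L^2(P)$. For every $f$,

$$\langle f,Kf\rangle=-(B-1)\operatorname{Cov}(f(Y_1),f(Y_2))=\operatorname{Var}_Pf-\frac1B\operatorname{Var}\sum_jf(Y_j).\tag{10}$$

Proposition 2.2(b) therefore gives $0\preceq K\preceq I$. Since $\Pi_2\ge0$, also $K(y,y)\le B-1$.

Factor $K(x,y)=\langle\psi(x),\psi(y)\rangle$. The matrix $P[\psi\psi^\top]$ has the same nonzero eigenvalues as $K$, so $\psi$ is feasible for $V(B-1)$. Summing (10) over the coordinates of $\phi-m_0$ gives

$$G=\|P[(\phi-m_0)\psi^\top]\|_F^2\le V(B-1).$$

For any $\psi$ feasible for $V(B-1)$, its Gram operator $K$ satisfies $0\preceq K\preceq I$ and $\operatorname{tr}K\le B-1$. The objective is the trace of $K$ times the Gram operator of $\phi-m_0$. The nonzero eigenvalues of the latter are the nonzero $\lambda_l$, so the objective is at most $\sum_{l\le B-1}\lambda_l$.

For the lower bound, let $\psi$ attain $V(B)$. Let $\omega=(y,y',\zeta)$, where $y,y'\sim P$ are independent and $\zeta$ is independent and uniform on $\{\pm e_1,\dots,\pm e_{2B}\}$. Put

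$$w=\frac{\psi(y)-\psi(y')}{2\sqrt B},\qquad n_\omega=\big(w,\ \sqrt{1-\|w\|^2}\,\zeta\big).$$

Then $\|n_\omega\|=1$, the distribution of $n_\omega$ is symmetric, and $R=\mathbb E\,n_\omega n_\omega^\top\preceq I/(2B)$.

Apply Lemma A.1 with $L_\omega(\theta)=\operatorname{sign}\langle\theta,n_\omega\rangle$ and with $\Gamma_\omega$ the reflection $\theta\mapsto\theta-2\langle\theta,n_\omega\rangle n_\omega$. Return the first component of each $\omega_j$. This batch is harmless.

Let $M$ be the transition operator of the states on $L^2(\gamma)$. Negating $n_\omega$ negates $L_\omega$ and preserves the reflection. Hence $M$ is an average of reflection operators, and so it is a self-adjoint contraction. It maps $\langle u,\cdot\rangle$ to $\langle(I-2R)u,\cdot\rangle$.

Let $f$ be a coordinate of $\phi-m_0$. By Lemma A.1(c), its contribution to the gain is $\frac2B\langle\tau,Q(M)\tau\rangle$, where

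$$Q(x)=\sum_{l=0}^{B-2}(B-1-l)x^l=\frac{x^B-1-B(x-1)}{(1-x)^2}.$$

The polynomial $Q$ is nonnegative on $[-1,1]$ and nondecreasing on $[0,1]$. Moreover, $Q(1-1/B)=B^2(1-1/B)^B\ge B^2/4$.

The projection of $\tau$ onto linear functions is $\langle u,\cdot\rangle$ with $u=\sqrt{2/\pi}\,\mathbb E[f(y)n_\omega]$. Thus $\|u\|^2=\|P[f\psi]\|^2/(2\pi B)$. The operator $M$ preserves both the linear functions and their orthogonal complement. Therefore

$$\frac2B\langle\tau,Q(M)\tau\rangle\ge\frac2B\cdot\frac{B^2}4\|u\|^2=\frac{\|P[f\psi]\|^2}{4\pi}.$$

Sum over the coordinates. □

## B PROOFS FOR SECTION 3

*Proof of Theorem 3.1.* The function $L_y$ is odd and bounded by $1/2$. The martingale property gives $\sum_yP(y)L_y(\theta)=0$.

Fix $y$. Line 3 carries $(1-L_y)\gamma$ to $(1-F_y)\gamma$. Under the latter density, $z$ is independent of the component of $\theta$ orthogonal to $n$, and $z+2\bar a\sim p_y$. Line 4 therefore produces $(1+F_y)\gamma$, and line 5 produces $(1+L_y)\gamma$. Apply Lemma A.1(a) and (b). □

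For the next three lemmas, assume the hypotheses of Theorem 3.2. Then $a\le r\le b\le1/4$. Put $\delta=3\exp(-b^2/(2r^2))$, so that $\delta\le3B^{-8}$ by (5).

**Lemma B.1.** *For independent $y\sim P$ and $\theta\sim\gamma$, $\mathbb E|L_y(\theta)-F_y(\theta)|\le\delta$.*

*Proof of Lemma B.1.* For fixed $\theta$, $S_t$ is a martingale. For fixed $y$, $S_T$ is a centered Gaussian with variance at most $r^2$. Apply Doob's maximal inequality to $\cosh(bS_t/r^2)$, and then average over $\theta$. This gives

$$\Pr(\nu\le T)\le2\exp(-b^2/(2r^2)).$$

Let $O=S_\nu-U_\nu$ on $\{\nu\le T\}$ and $O=0$ otherwise. Then $U_t=S_{t\wedge\nu}-O\mathbf 1_{\{\nu\le t\}}$, so

$$A_t-A_{t-1}=-\mathbb E_P[O\mathbf 1_{\{\nu=t\}}\mid y_{<t}].$$

Optional stopping for the submartingale $(|S_t|-b)_+$ gives

$$\mathbb E\max_t|A_t|\le\mathbb E|O|\le\mathbb E(|S_T|-b)_+\le r\exp(-b^2/(2r^2)).$$

In particular, $\Pr(\sigma\le T)\le\mathbb E|O|/b$. If $\nu$ and $\sigma$ both exceed $T$, then $|L_y-F_y|=|A_T|$. In every case, $|L_y-F_y|\le3b$. The expectation is therefore at most $(6b+4r)\exp(-b^2/(2r^2))\le\delta$. □

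Consider one iteration of Algorithm 1 with response $y$. Let $\theta$ be the entering state. Let $\theta^-$, $\theta^+$, and $\theta'$ be the states after lines 3, 4, and 5. Put $\zeta=z'-z-2\bar a$, and let $J$ be the event that line 4 resamples. Then $\zeta=0$ outside $J$.

**Lemma B.2.** *Let $\theta^\perp$ be the component of $\theta^-$ orthogonal to $n$. Then $\mathbb E[\zeta\mid y,\theta^\perp]=0$ and $\mathbb E[\zeta^2\mid y]\le Ca^3$.*

*Proof of Lemma B.2.* Given $y$, the pair $(z,z')$ is independent of $\theta^\perp$. The densities $p_y$ and $q_y$ have the same mean, which proves the first claim.

On $J$, the variables $z+2\bar a$ and $z'$ have subprobability densities $(p_y-q_y)_+$ and $(q_y-p_y)_+$. Hence

$$\mathbb E[\zeta^2\mid y]\le2\int x^2\,|p_y(x+\bar a)-q_y(x+\bar a)|\,dx.\tag{11}$$

The case $a=0$ is immediate. For $0<a\le r$, condition (5) gives $\exp(-b^2/(4a^2))\le r^{4r^2/a^2}\le a^4$. Gaussian tail bounds then give

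$$|a-\bar a|+\int(1+x^2)\,\big|ax-[ax]\big|\,\gamma_1(x)\,dx\le Ca^5.$$

Thus removing the clipping and replacing $\bar a$ by $a$ changes the right side of (11) by at most $Ca^5$. After these replacements, the two functions in (11) are $H(-a,x)$ and $H(a,x)$, where

$$H(a,x)=\big(1+a(x+a)\big)\gamma_1(x+a).$$

We have $\partial_aH(0,x)=x\gamma_1(x)+\gamma_1'(x)=0$. Taylor's theorem gives

$$|H(a,x)-H(-a,x)|\le a^3\sup_{|s|\le1}|\partial_s^3H(s,x)|.$$

The supremum is integrable against $x^2\,dx$. □

Fix a unit vector $u$, and put $\xi=\langle u,n\rangle\zeta$ and $\mu=P\langle u,\chi\rangle^2$. Write $\|\cdot\|_2$ for $L^2$ norms. Lemma B.2 gives

$$\|\xi\|_2^2\le C\,P[\langle u,n\rangle^2a^3]\le Cr^3\mu.\tag{12}$$

The errors $\xi$ from successive iterations need not be martingale differences. The next lemma controls their drift $\alpha(\theta)=\mathbb E[\xi\mid\theta]$.

**Lemma B.3.** *For every $g\in L^2(\gamma)$,*

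$$|\langle\alpha,g\rangle|\le\|\xi\|_2\,\|g(\theta')-g(\theta)\|_2+C\delta^{1/4}\|g\|_2.$$

*Proof of Lemma B.3.* Put $\bar\xi=\mathbb E[\xi\mid y,\theta^-,\mathbf 1_J]$, which vanishes outside $J$. Given $y$ and $J$, the coordinate $z'$ is independent of $\theta^-$. On $J$, the conditional mean of $g(\theta^+)$ given $(y,\theta^-,\mathbf 1_J)$ is therefore a function $\bar g(y,\theta^\perp)$. By Lemma B.2,

$$\mathbb E[\bar\xi g(\theta^+)]=\mathbb E[\bar\xi\bar g]=\mathbb E[\xi\bar g]=0.$$

Consequently,

$$\mathbb E[\xi g(\theta^-)]=\mathbb E\big[\bar\xi\,\big(g(\theta^-)-g(\theta^+)\big)\big].\tag{13}$$

Let $E$ be the event that line 3 or line 5 resamples. Lemmas A.1(a) and B.1 give $\Pr(E)\le\delta$. Outside $E$, we have $\theta^-=\theta$ and $\theta^+=\theta'$.

Given $y$, each of the four states has density at most $\frac32\gamma$. Thus $g$ evaluated at any of them has $L^2$ norm at most $C\|g\|_2$. The fourth moments of $\xi$ and $\bar\xi$ are also at most $C$. By Hölder's inequality, replacing $(\theta^-,\theta^+)$ by $(\theta,\theta')$ changes each side of (13) by at most $C\delta^{1/4}\|g\|_2$.

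The left side becomes $\langle\alpha,g\rangle$. On the right side, apply the Cauchy–Schwarz inequality and $\|\bar\xi\|_2\le\|\xi\|_2$. □

*Proof of Theorem 3.2.* Let $\theta_j$ be the state after iteration $j$, and let $M$ be the transition operator of this stationary chain. Since $M$ is a contraction on $L^2(\gamma)$, there is a function $g\in L^2(\gamma)$ with

$$\alpha=B^{-1}g+(I-M)g.$$

Put $D=\|g(\theta_1)-g(\theta_0)\|_2$, so that $D^2=2\langle g,(I-M)g\rangle$. Lemma B.3 gives

$$B^{-1}\|g\|_2^2+\tfrac12D^2=\langle\alpha,g\rangle\le\|\xi\|_2D+C\delta^{1/4}\|g\|_2.$$

It follows that

$$\|g\|_2+\sqrt B\,D\le C\big(\sqrt B\,\|\xi\|_2+B\delta^{1/4}\big).\tag{14}$$

Let $\xi_j$ be the value of $\xi$ in iteration $j$. Then

$$\sum_{j=1}^B\xi_j=\sum_{j=1}^B\big(\xi_j-\alpha(\theta_{j-1})\big)+\sum_{j=1}^B\big(g(\theta_j)-Mg(\theta_{j-1})\big)+g(\theta_0)-g(\theta_B)+\frac1B\sum_{j=0}^{B-1}g(\theta_j).$$

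The first two sums consist of martingale differences. Their norms are at most $\sqrt B\|\xi\|_2$ and $\sqrt BD$. The remaining terms have total norm at most $3\|g\|_2$. By (12), (14), and $B\delta^{1/4}\le C$,

$$\Big\|\sum_{j=1}^B\xi_j\Big\|_2\le C\big(\sqrt{Br^3\mu}+1\big).\tag{15}$$

Each iteration satisfies

$$\langle u,\theta'-\theta\rangle=2r\langle u,\chi(y)\rangle+\xi+\beta,$$

where

$$\beta=\langle u,\theta^--\theta\rangle+\langle u,\theta'-\theta^+\rangle+2(\bar a-a)\langle u,n\rangle.$$

The first two terms of $\beta$ vanish outside the event $E$ from the proof of Lemma B.3, and their fourth moments are at most $C$. Also $|a-\bar a|\le\delta$. Hence $\|\beta\|_2\le C\delta^{1/4}$.

Sum over the $B$ iterations. The left side telescopes to $\langle u,\theta_B-\theta_0\rangle$, whose norm is at most 2. With (15), we obtain

$$2r\,\Big\|\sum_{j=1}^B\langle u,\chi(Y_j)\rangle\Big\|_2\le C\big(\sqrt{Br^3\mu}+1\big).$$

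Squaring and dividing by $4r^2B$ proves (6) in the direction $u$. □

*Proof of Corollary 3.3.* For (a), write $\phi-m_0=(\phi-m_0-\chi)+\chi$ and use the triangle inequality in $L^2$. By Theorem 3.1 and Proposition 2.2(b), the batch sum of the first term has norm at most $\sqrt B\,e$. For the second term, use an eigenbasis of $\operatorname{Cov}_P(\chi)$. In each direction, take the smaller of the bounds from Proposition 2.2(b) and Theorem 3.2.

For (b), put $\kappa=r^3B$ and let $\psi$ attain $V=V(\kappa)$. Take the head to be the conditional mean of $\psi/(2\sqrt\kappa)$ given the prefix. Then $\chi=(\psi-P\psi)/(2\sqrt\kappa)$ has norm at most one and covariance at most $I/(4\kappa)$. Theorem 3.2 gives

$$\frac1B\operatorname{Cov}\Big(\sum_j\psi(Y_j)\Big)\preceq CrI.$$

Put $W=P[(\phi-m_0)\psi^\top]$, so that $\|W\|_F^2=V$. Expanding the square gives

$$P\|\phi-m_0-W(\psi-P\psi)\|^2\le s_0^2-2V+V=s_0^2-V.$$

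In particular, $V\le s_0^2$. The argument for (a) now gives $\sqrt{s_0^2-G}\le\sqrt{s_0^2-V}+\sqrt{CrV}$. Square this inequality. □

*Proof of Proposition 3.4.* The selection probability lies in $[0,1]$ because $|L_y|\le2b$. Since $L_{y'}(\theta)$ has mean zero under $P$, a marked position outputs $y$ with probability $P(y)(1-L_y(\theta)/(4b))$. The mark and the candidates at a position are independent of the earlier iterations. Averaging over the mark gives $P(y)(1-L_y(\theta))$, as in Algorithm 1. The expected number of marked positions is $4bB$. □

## C PROOFS FOR SECTION 4

We use two standard inequalities. For a real matrix $X$, put $\|X\|_{\infty\to1}=\max\sum_{i,j}X_{ij}x_ix_j'$, where the maximum is over sign vectors $x,x'$. Grothendieck's inequality gives

$$\Big|\sum_{i,j}X_{ij}\langle v_i,v_j\rangle\Big|\le2\|X\|_{\infty\to1}$$

for unit vectors $v_i$ (Pisier, 2012). For independent copies $Z_i$ of an integrable random vector $Z$, independent uniform signs $\epsilon_i$, and a bounded set $\Theta$, symmetrization and contraction (Ledoux & Talagrand, 1991) give

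$$\mathbb E\sup_{\theta\in\Theta}\sum_{i=1}^N|\langle Z_i,\theta\rangle|\le N\sup_{\theta\in\Theta}\mathbb E|\langle Z,\theta\rangle|+2\,\mathbb E\sup_{\theta\in\Theta}\Big\langle\sum_{i=1}^N\epsilon_iZ_i,\theta\Big\rangle.\tag{16}$$

Our use of (16) follows the cut-norm estimates of Rudelson & Vershynin (2007).

*Proof of Proposition 4.1.* Given the pool, the expected batch mean equals the pool mean. Jensen's inequality gives $s_0^2-G\ge Bs_0^2/N$.

For (8), put $\eta=\epsilon^2s_0^2/N$. Let $Z_i$ be the projection of the $i$th centered pool feature onto the eigenspaces with $\lambda_l\le\eta$. Let $\Sigma$ be its covariance. Then $\|\Sigma\|\le\eta$ and $\|\Sigma\|_F\le s_0\sqrt\eta$.

Put $X_{ij}=\langle Z_i,Z_j\rangle$ for $i\ne j$ and $X_{ii}=0$. Let $\pi_{ij}$ be the conditional probability of selecting both $i$ and $j$. The matrix $(N/B)(\pi_{ij})$ is positive semidefinite with unit diagonal. Projecting the batch sum and applying Grothendieck's inequality gives

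$$G\le\sum_{\lambda_l>\eta}\lambda_l-\frac1B\,\mathbb E\sum_{i,j}\pi_{ij}X_{ij}\le\sum_{\lambda_l>\eta}\lambda_l+\frac2N\,\mathbb E\|X\|_{\infty\to1}.\tag{17}$$

For a uniformly random set $\mathcal I$ of indices, $X_{ij}=4\,\mathbb E_{\mathcal I}[X_{ij}\mathbf 1_{\{i\in\mathcal I,\,j\notin\mathcal I\}}]$. Adding rows or columns cannot decrease $\|\cdot\|_{\infty\to1}$. Hence $\mathbb E\|X\|_{\infty\to1}\le4\,\mathbb E\|X'\|_{\infty\to1}$, where $X'_{ij}=\langle Z_i,Z_j'\rangle$ and $Z_1',\dots,Z_N'$ are independent copies.

Condition on the $Z_j'$, and apply (16) to the set of their signed sums. We have

$$\sum_j\mathbb E\Big|\Big\langle\sum_i\epsilon_iZ_i,Z_j'\Big\rangle\Big|\le N^{3/2}\|\Sigma\|_F,\qquad\mathbb E|\langle Z,\theta\rangle|\le\|\Sigma^{1/2}\theta\|.$$

Therefore

$$\mathbb E\|X'\|_{\infty\to1}\le N\,\mathbb E\sup_{\|u\|\le1}\sum_j|\langle Z_j',\Sigma^{1/2}u\rangle|+2N^{3/2}\|\Sigma\|_F.$$

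A second application of (16) bounds the remaining expectation by $N\eta+2\sqrt N\|\Sigma\|_F$. The last term of (17) is thus at most

$$8N\eta+32\sqrt N\|\Sigma\|_F\le(8\epsilon^2+32\epsilon)s_0^2\le40\,\epsilon\,s_0^2.\qquad\square$$

*Proof of Proposition 4.2.* Put $\phi=(\chi,ef)$, where the values $f(y)$ are independent signs with mean $\eta$. For every realization of $f$, the head error is at most $e$.

Let $X$ be the batch average of $f$. The assumption on the marginals gives $\mathbb E[X\mid f]=Pf$, so $\mathbb E_\eta X=\eta$. Let $S$ be the sum of $f$ over the distinct evaluated responses. The likelihood ratio of the run with respect to $\eta=0$ is the product of $1+\eta f(y)$ over those responses. Differentiating at zero gives $\mathbb E_0[XS]=1$.

At $\eta=0$, the variable $S$ is a stopped sum of at most $N$ fair signs. Thus $\mathbb E_0S^2\le N$, and $\mathbb E_0X^2\ge1/N$. Consequently,

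$$\mathbb E_0(X-Pf)^2=\mathbb E_0X^2-\mathbb E_0(Pf)^2\ge\frac1N-\sum_yP(y)^2.$$

For every $f$, we have $s_0^2-G\ge Be^2\,\mathbb E[(X-Pf)^2\mid f]$. Choose an $f$ for which this conditional expectation is at least its mean. □

*Proof of Proposition 4.3.* For (a), the gain is affine in the batch distribution, so consider one stratified batch. Put $m_j=P_j\phi$. Independence gives $G=B^{-1}\sum_j\|m_j\|^2$. Since $P_j\le BP$, Jensen's inequality gives, for every $u$,

$$\langle u,m_j\rangle\le\log\big(B\,P\exp\langle u,\phi\rangle\big)\le\log B+\frac{\|u\|^2}{2d}.$$

Taking $u=dm_j$ gives $\|m_j\|^2\le2\log(B)/d$.

For (b), use the kernel $K$ in (9). Negative correlation gives $B(B-1)\Pi_2(x,y)\le B^2P(x)P(y)$ for $x\ne y$, which is equivalent to $K(x,y)\ge-1$. On the diagonal, $K$ is nonnegative because $K\succeq0$.

For $S\subseteq\{1,\dots,d\}$, put $w_S(y)=\prod_{l\in S}y_l$. The numbers $k_S=\langle w_S,Kw_S\rangle$ are nonnegative and sum to $\operatorname{tr}K\le B-1$. By (10), $k_\varnothing=0$ and $\sum_{|S|=1}k_S=dG$. For $0<\eta\le1$,

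$$0\le\sum_{x,y}P(x)P(y)\big(1+K(x,y)\big)\prod_{l=1}^d(1-\eta x_ly_l)=1+\sum_S(-\eta)^{|S|}k_S\le1-\eta\,dG+\eta^2(B-1).$$

Take $\eta=(B-1)^{-1/2}$.

Part (c) is Corollary 3.3(a) with $e=0$ and $\mu_l=1/d$. □
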